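\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\rep}{\mathit{rep}}
\newcommand{\val}{\mathit{val}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{On the Approximability of External Representation\\ by Impartial Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max Ext-Representation, introduced by Aivasiliotis and Pagourtzis, asks for a committee of $p$ candidates that represents as many voters outside the committee as possible. Candidates may vote too, and approving a rival can cost them their seat. We ask how much representation is lost if the rule must be \emph{impartial}, that is, if no candidate's ballot may affect her own probability of election. Let $K$ be the optimal number of externally represented voters per seat. When the rule knows which ballot each candidate cast, we give a randomized impartial rule whose expected approximation ratio is $1-O(\sqrt{\ln K/K})$ for $K\ge2$. This rule is not efficient. A second randomized impartial rule runs in polynomial time and has ratio $1-1/e-O(K^{-1/5}\ln K)$, where $1-1/e$ is best possible unless $\mathbf{NP}=\mathbf{RP}$. Both bounds are uniform in the committee size and in the numbers of voters and candidates. Both a large $K$ and identified ballots are needed. For every $p$ and integer $K\ge1$, no impartial rule guarantees a ratio above $1-1/(3K)$. With fully anonymous ballots and $m$ candidates, none guarantees a ratio above $p/m$, however large $K$ is.
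\end{abstract}

\section{Introduction}
Many bodies elect their committees from among their own members. A member of such a committee speaks for herself, so the committee is naturally judged by how many of the \emph{other} voters approve of someone on it. Aivasiliotis and Pagourtzis~\cite{AP} formalized this variant of the approval-based Chamberlin--Courant rule~\cite{CC} as Max Ext-Representation. It also describes the choice of promoters in a network of followers. They obtained an $(e-1)/(e+1)$-approximation when voting is open, which they call the Non-Secrecy Setting. Their Rational-Candidate Setting allows secret ballots and assumes that candidates approve of themselves, because they want to be elected. There they obtain the same ratio with the greedy algorithm, provided that every candidate also approves of some rival.

A candidate who wants to be elected, however, has a reason to approve of no rival. Suppose that two candidates compete for one seat and approve of each other. One of them wins with probability at most $1/2$. If she withdraws her approval, she becomes the unique optimal choice, and also the greedy one. This suggests a question: \emph{how much external representation must be given up to make it safe for candidates to vote for one another?}

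Rules under which nobody can affect her own selection are called impartial~\cite{AFPT,HM}. They have mostly been studied for maximizing the total number of approvals that the winners receive. Under that objective each candidate has a worth of her own, which her ballot cannot change, so one can split the candidates into groups and fill each group's seats separately. Under a coverage objective, the worth of a candidate depends on who else is elected, and who else is elected depends on her ballot. The seats must therefore be coordinated, although each of them is decided from a different set of ballots.

\subsection{Our contribution}
Let $p$ be the committee size, $m$ the number of candidates, $\OPT$ the maximum number of externally represented voters, and $K=\OPT/p$. Our rules are randomized and their guarantees hold in expectation. Their impartiality is exact and holds on every profile.

We show that, under the Non-Secrecy Setting, the relative cost of impartiality vanishes as $K$ grows, both with and without a bound on running time. For $K\ge 2$:
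\begin{itemize}
\item A lottery over deterministic impartial rules externally represents $\OPT-O(p\sqrt{K\ln K})$ voters (Theorem~\ref{thm:main}). It does not run in polynomial time when $p$ is part of the input.
\item A polynomial-time impartial rule externally represents $(1-1/e)\OPT-O(pK^{4/5}\ln K)$ voters (Theorem~\ref{thm:poly}). The factor $1-1/e$ cannot be improved unless $\mathbf{NP}=\mathbf{RP}$, even without impartiality.
\end{itemize}
The hidden constants are absolute. Thus a constant number of represented voters per seat brings either ratio within $\varepsilon$ of its limit, however many seats and candidates there are.

Two lower bounds explain the hypotheses. Every impartial rule loses $p/3$ voters on some profile, for every $p$ and every integer $K\ge1$ (Theorem~\ref{thm:lower}). So a large committee alone does not make impartiality cheap, as it does for the total number of approvals~\cite{AFPT}. Under the Rational-Candidate Setting with anonymous ballots, no impartial rule guarantees more than $(p/m)\OPT$ (Theorem~\ref{thm:secret}), which is essentially what a committee drawn by lot achieves. The two settings of~\cite{AP} are therefore far apart once impartiality is required.

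We do not determine the exact additive loss between $p/3$ and $O(p\sqrt{K\ln K})$, and our positive bounds say nothing for small $K$. The longer proofs appear in the Appendix.

\subsection{Related work}
Impartial selection was introduced by Holzman and Moulin~\cite{HM} and by Alon et al.~\cite{AFPT}. For one winner, the optimal randomized ratio is $1/2$~\cite{FK}. Bousquet, Norin and Vetta~\cite{BNV} showed that the ratio tends to $1$ as the top approval count grows, and Caragiannis et al.~\cite{CCP} obtained an additive loss of $O(n^{2/3}\ln^{1/3}n)$ among $n$ agents. Randomization is necessary. Every deterministic impartial single-winner rule has a profile in which someone is approved by all the others, yet nobody with an approval is selected~\cite{CFHK}.

The result of~\cite{BNV} is the closest predecessor of Theorem~\ref{thm:main}. Its authors remark that it extends to several winners, in a model that values each winner by her approval count. The multiwinner results of~\cite{AFPT,BFK,CKM} also add up the winners' scores. We know of no earlier impartial rule designed for a coverage objective. The two-part partition rule of~\cite{AFPT} does carry over: a random half of the candidates remain eligible and their ballots are discarded. Each voter served by an optimal committee is then counted, and keeps her representative, with probability at least $1/4$. If seats may stay empty, this gives the ratio $1/4$, or $(1-1/e)/4$ with the greedy algorithm. Our theorems raise these values to $1$ and $1-1/e$ in the limit of large $K$.

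\paragraph*{Related work on stable rules}
Without impartiality, the greedy algorithm already has ratio $1-1/e-O(1/K)$; see~\cite{AP}. Differentially private algorithms~\cite{MT}, including those for coverage~\cite{GLMRT}, and the stable committee rules of~\cite{KSS} limit the effect of one ballot but do not remove it. The utility bounds of~\cite{MT,GLMRT} also lose a term that grows with $\ln m$. We need exact impartiality and no dependence on $m$.

\paragraph*{Additional related work on the techniques}
Our first rule combines the exponential mechanism~\cite{MT} with the device of discarding the ballots of eligible candidates~\cite{AFPT,CCP}. Our second rule uses the non-oblivious potential of Filmus and Ward~\cite{FW} in its continuous form~\cite{Zhang}, a shifted entropy regularizer as in~\cite{BCN}, and rounding by independent draws as in~\cite{Dughmi}. That regularization gives leave-one-out stability is a classical idea~\cite{BE}. The main new estimate, Lemma~\ref{lem:stable}, is a stability bound that can be summed over arbitrarily many candidates.

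\section{Impartial Max Ext-Representation}\label{sec:def}
\subsection{Problem definition}
\begin{definition}[The election]
An election has a set $X$ of voters, a set $Z$ of $m$ candidates and a committee size $1\le p\le m$. The sets may overlap, and $n=|X\cup Z|$. A \emph{profile} $B$ assigns a ballot $B_u\subseteq Z$ to each voter $u$. For $C\subseteq Z$, let
\[
\rep(C)=|\{u\in X: B_u\cap C\neq\emptyset\}|,\qquad
\ext(C)=|\{u\in X\setminus C: B_u\cap C\neq\emptyset\}|.
\]
We write $\OPT=\max_{|C|\le p}\ext(C)$ and $K=\OPT/p$.
\end{definition}
Allowing smaller committees in $\OPT$ only strengthens our guarantees. Note that $\rep(C)-|C|\le\ext(C)\le\rep(C)$.

\begin{definition}[Impartial rules]
For given $X,Z,p$, a \emph{rule} maps each profile to a random committee of exactly $p$ candidates. A \emph{partial rule} may elect fewer. Either is \emph{impartial} if each candidate $v$ has the same probability of election in any two profiles that differ only in $B_v$. It is \emph{universally impartial} if it is a lottery, independent of the profile, over deterministic impartial ones.
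\end{definition}
Polynomial-time rules may toss coins of rational bias.

\paragraph*{The two settings}
Under the Non-Secrecy Setting the rule knows who cast each ballot. Self-approval does not affect $\ext$, so there we delete it and assume $u\notin B_u$. Under the Rational-Candidate Setting only profiles with $v\in B_v$ for all $v\in X\cap Z$ occur. We say that ballots are \emph{anonymous} if the distribution of the outcome depends only on the multiset of ballots.

\subsection{Limits of impartial rules}
Our first bound shows that some loss per seat is unavoidable, even with open ballots and unlimited computation.

\begin{theorem}\label{thm:lower}
For all integers $p,K\ge1$ there are $X,Z$ such that every impartial partial rule has a profile with $\OPT=Kp$ and $\E[\ext(C)]\le\OPT-p/3$.
\end{theorem}

With anonymous ballots, any ballot that approves of $v$ might be her own. An impartial rule therefore cannot let the other names on that ballot affect her chances.

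\begin{theorem}\label{thm:secret}
Consider the Rational-Candidate Setting with anonymous ballots, $m$ voting candidates and $\ell\ge1$ further voters. Every impartial partial rule has a profile with $\OPT=\ell$ and $\E[\ext(C)]\le (p/m)\OPT$.
\end{theorem}

A uniformly random committee is impartial, and it represents each voter with a nonempty ballot with probability at least $p/m$. It thus achieves $(p/m)\OPT-p$, so Theorem~\ref{thm:secret} is tight up to an additive $p$.

\section{Approximation results under the Non-Secrecy Setting}\label{sec:approx}
Let $B^{-v}$ and $B^{+v}$ be the profiles obtained from $B$ by replacing $B_v$ with $\emptyset$ and with $Z\setminus\{v\}$ respectively. If $v$ is not a voter, both equal $B$. For $x\in\mathbb{R}_{\ge0}^Z$ we write $x(S)=\sum_{w\in S}x_w$ and $|x|=x(Z)$.

\subsection{A framework for designing impartial rules}
Both of our rules need a rough estimate of $K$, which itself depends on the ballots. Both may also leave seats empty. We first deal with these two issues. The estimate comes from the linear relaxation
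\[
M(B)=\max\Big\{\sum_{u\in X}\min\{1,x(B_u)\}\;:\;x\in[0,1]^Z,\ |x|\le p\Big\},
\]
which satisfies $M(B)\ge\OPT$.

\begin{lemma}\label{lem:frame}
Let $0<\alpha\le1$ and let $g$ be nondecreasing. Suppose that for each $\kappa\in\{2,4,8,\dots\}$ there is a partial rule $\mathcal R_\kappa$ that is defined and impartial on the profiles with $M(B)\le\kappa p$, and satisfies $\E[\ext(C)]\ge\alpha\OPT-p\,g(\kappa)$ on them. Then there is an impartial rule that, on every profile, satisfies
\[
\E[\ext(C)]\ge\alpha\OPT-p\,\big(g(8K+8)+9\big).
\]
It is universally impartial if every $\mathcal R_\kappa$ is. It runs in polynomial time if the rules $\mathcal R_\kappa$ run in time polynomial in $n$ and $\kappa$.
\end{lemma}

\subsection{Random shortlists and a $(1-o(1))$-approximation}
A shortlist whose members' ballots are discarded can be searched for a good committee without any conflict of interest. A sparse random shortlist discards few ballots, but it is unlikely to contain an optimal committee. We therefore draw many shortlists and let them compete. The number needed does not depend on $m$.

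For $R_i\subseteq Z$ define
\[
\val_i(B)=\max_{C\subseteq R_i,\ |C|\le p}\big|\{u\in X\setminus R_i: B_u\cap C\ne\emptyset\}\big|,
\]
and let $C_i(B)$ be the first maximizer in a fixed order of the committees. Members of $R_i$ affect neither $\val_i$ nor $C_i$. They can still affect the values of rival shortlists, so each candidate is judged as if she had helped her rivals as much as possible.

\begin{algorithm}[htb]
\caption{\textsc{Shortlists}}\label{alg:short}
\textbf{input}: A profile $B$, the size $p$ and an integer $q\ge2$.\\
\textbf{output}: A set of at most $p$ candidates.
\begin{algorithmic}[1]
\STATE $N\leftarrow q^{p+1}$
\STATE Draw $R_1,\dots,R_N$, putting each candidate in each $R_i$ independently with probability $1/q$.
\STATE Draw independent exponential variables $\xi_1,\dots,\xi_N$ of mean $1$.
\FOR{\textbf{each} candidate $v$}
\STATE Let $i$ be the least index minimizing $\xi_i\exp(-\val_i(B^{+v})/q)$.
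\STATE Elect $v$ if $v\in C_i(B^{+v})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:short}
Algorithm~\ref{alg:short} is a universally impartial partial rule, and on every profile
\[
\E[\ext(C)]\ge(1-3/q)\,\OPT-(p+1)\,q\ln q .
\]
\end{lemma}

For $\kappa\in\{2,4,\dots\}$ take $q=\lceil\sqrt{\kappa/\ln\kappa}\,\rceil$. Then $2\le q\le\min\{\kappa,2\sqrt{\kappa/\ln\kappa}\}$. If $\OPT\le\kappa p$, the loss in Lemma~\ref{lem:short} is at most $7p\sqrt{\kappa\ln\kappa}$. Lemma~\ref{lem:frame} with $\alpha=1$ gives the next theorem.

\begin{theorem}\label{thm:main}
Under the Non-Secrecy Setting there is a universally impartial rule such that, on every profile with $K\ge2$,
\[
\E[\ext(C)]\ge\Big(1-O\big(\sqrt{\ln K/K}\big)\Big)\OPT .
\]
\end{theorem}

\subsection{A polynomial-time $(1-1/e-o(1))$-approximation}\label{sec:poly}
Algorithm~\ref{alg:short} solves exponentially many coverage problems. Our efficient rule instead solves one concave program per candidate $v$, without her ballot, and keeps only the coordinate of $v$. Impartiality is then automatic. The difficulty is to show that these coordinates, taken from $m$ different solutions, fit together into one good fractional committee.

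Fix an integer $t\ge10$ and set
\[
\kappa=t^{10},\quad \varepsilon=t^{-2},\quad \beta=\frac{t^{12}}{p},\quad \Gamma=2t^6,\quad
\eta=\frac{\varepsilon}{\Gamma},\quad \delta=\frac1{\Gamma\kappa},\quad L=\frac{\ln(1+1/\delta)}{\eta}.
\]
Then $L=2t^8\ln(1+2t^{16})\le\kappa$. Define $\omega(s)=\int_0^1e^{\theta-1}e^{-\theta s}\,d\theta$ and
\[
\Psi_B(x)=\sum_{u\in X}\int_0^{x(B_u)}\!\omega(s)\,ds
-\frac1\eta\sum_{w\in Z}\int_0^{x_w}\!\ln\Big(1+\frac s\delta\Big)ds
-\frac\beta2\big((|x|-p)^+\big)^2 ,
\]
where $a^+=\max\{a,0\}$. The first term rewards coverage, the second spreads the solution over comparable candidates, and the third is a soft budget. The function $\Psi_B$ is strictly concave. Let $x^B$ be its maximizer over $[0,1]^Z$.

\begin{algorithm}[htb]
\caption{\textsc{LeaveOneOut}}\label{alg:loo}
\textbf{input}: A profile $B$, the size $p$ and an integer $t\ge10$ with $M(B)\le t^{10}p$.\\
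\textbf{output}: A set of at most $p$ candidates.
\begin{algorithmic}[1]
\FOR{\textbf{each} candidate $v$}
\STATE Let $y_v$ denote the coordinate of $v$ in $x^{B^{-v}}$.
\STATE From $B^{-v}$ alone, deterministically compute a rational $\tilde y_v\ge0$ with $y_v-n^{-2}\le\tilde y_v\le y_v$.
\ENDFOR
\STATE Make $p$ independent draws. Each yields $v$ with probability $\tilde y_v/((1+8\varepsilon)p)$, and nobody with the remaining probability.
\RETURN the set of candidates drawn.
\end{algorithmic}
\end{algorithm}

We measure a fractional committee by $F(x)=\sum_{u\in X}(1-e^{-x(B_u)})$. The next lemma says that the solution computed from all the ballots is good.

\begin{lemma}\label{lem:value}
If $M(B)\le\kappa p$, then $x=x^B$ satisfies
\[
|x|\le(1+\varepsilon)p,\qquad \sum_{u\in X}\min\{1,x(B_u)\}\le2\kappa p,\qquad F(x)\ge(1-1/e)\OPT-pL .
\]
\end{lemma}

Next we compare $y_v$ with $x_v$. A small additive error for each candidate would not suffice, because the number of candidates is not bounded in terms of $\kappa$ and $p$. We show that the additive error is proportional to how well $v$ is herself represented. Lemma~\ref{lem:value} bounds the sum of these quantities.

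\begin{lemma}\label{lem:stable}
If $M(B)\le\kappa p$ and $x=x^B$, then every candidate $v$ satisfies
\[
|y_v-x_v|\le2\varepsilon x_v+\frac{2\varepsilon}{\kappa}\min\{1,x(B_v)\},
\]
where $B_v=\emptyset$ if $v$ is not a voter.
\end{lemma}

\begin{lemma}\label{lem:loo}
On profiles with $M(B)\le\kappa p$, Algorithm~\ref{alg:loo} is a well-defined impartial partial rule, runs in time polynomial in $n$ and $t$, and satisfies
\[
\E[\ext(C)]\ge(1-1/e)\OPT-p\,(L+36\varepsilon\kappa+2).
\]
\end{lemma}

The loss per seat is $O(t^8\ln t)$. For a scale $2^j$ in Lemma~\ref{lem:frame} we take $t=\max\{10,\lceil2^{j/10}\rceil\}$, which gives the following.

\begin{theorem}\label{thm:poly}
Under the Non-Secrecy Setting there is a polynomial-time randomized impartial rule such that, on every profile with $K\ge2$,
\[
\E[\ext(C)]\ge\Big(1-\frac1e-O\big(K^{-1/5}\ln K\big)\Big)\OPT .
\]
\end{theorem}

Feige's theorem~\cite{Feige} shows that the leading constant is optimal.

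\begin{proposition}\label{prop:hard}
Let $\alpha>1-1/e$ and let $K_0$ be a positive integer. Unless $\mathbf{NP}=\mathbf{RP}$, no polynomial-time rule, impartial or not, achieves $\E[\ext(C)]\ge\alpha\OPT$ on all profiles with $K\ge K_0$.
\end{proposition}

\section{Applications on external domination and Chamberlin--Courant}
Suppose that a platform selects $p$ promoters so as to reach as many other accounts as possible. Every account would like to be selected, and it controls whom it follows. Let $X=Z$ be the set of accounts and let $B_u$ be the set that $u$ follows. Then $\ext$ counts the externally dominated vertices of the directed graph, and impartiality means that no account can improve its chances by unfollowing its competitors.

\begin{corollary}
Consider one-hop maximum external domination in directed graphs, where each vertex reports the vertices it follows. As $K\to\infty$, a randomized impartial rule achieves the ratio $1-o(1)$, and a polynomial-time one achieves $1-1/e-o(1)$, uniformly in $p$ and in the size of the graph.
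\end{corollary}

The standard objective $\rep$ exceeds $\ext$ by at most $p$, whether or not self-approvals are counted. The error terms of both theorems absorb this difference.

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:poly} remain true for the approval-based Chamberlin--Courant objective, that is, with $\rep$ in place of $\ext$ and with $\OPT=\max_{|C|\le p}\rep(C)$.
\end{corollary}

Finally, neither rule uses the identity of a voter who is not a candidate. To escape Theorem~\ref{thm:secret} it is enough that the candidates sign their ballots.

\appendix

\section{Proofs from Section~\ref{sec:def}}

\subsection{Proof of Theorem~\ref{thm:lower}}
We use $p$ copies of the two-agent example of~\cite{AFPT}, padded with extra voters. Group $i$ has two voting candidates $a_i,b_i$ and $K-1$ other voters whose ballot is $\{a_i,b_i\}$. The two candidates approve of nobody outside their group. Each group is in one of three states: only $b_i$ approves of $a_i$, only $a_i$ approves of $b_i$, or each approves of the other.

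Let $I_i$ indicate that exactly one of $a_i,b_i$ is elected and that she is approved by the other. Group $i$ contributes at most $K-1+I_i$ to $\ext$. Electing from each pair a candidate approved by her partner gives $K$ per group. Hence $\OPT=Kp$ in each of the $3^p$ profiles.

Fix the states of all groups except $i$. The first and third states differ only in the ballot of $a_i$, so she has the same probability $\pi_a$ of election in both. Likewise $b_i$ has the same probability $\pi_b$ in the second and third states. In the three states, $\E[I_i]$ is therefore at most
\[
\pi_a,\qquad \pi_b,\qquad (1-\pi_a)+(1-\pi_b)
\]
respectively, where the last bound holds because $I_i=1$ requires one of the two not to be elected. These bounds add up to $2$. So the average of $\E[\ext(C)]$ over the $3^p$ profiles is at most $p(K-1+2/3)=\OPT-p/3$. \qed

\subsection{Proof of Theorem~\ref{thm:secret}}
The proof exchanges ballots between voters, in the spirit of the results on anonymous ballots for single nominations~\cite{HM,Mac}.

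Let every candidate approve only of herself, and let the $\ell$ other voters approve of all of $Z$. Some candidate $v$ is elected with probability at most $p/m$. For $0\le j\le\ell$, let $Q_j$ be the profile in which the candidates vote as before, the first $j$ other voters cast $Z$, and the remaining ones cast $\{v\}$. The initial profile is $Q_\ell$.

For $j\ge1$, exchange in $Q_j$ the ballot of $v$ with that of the $j$-th other voter. The new profile is admissible, since $v\in Z$, and it has the same multiset of ballots. Now change the ballot of $v$ from $Z$ to $\{v\}$, which gives $Q_{j-1}$. The first step preserves the probability that $v$ is elected by anonymity, and the second by impartiality.

Hence $v$ is elected in $Q_0$ with probability at most $p/m$. In $Q_0$ we have $\ext(C)=\ell$ if $v\in C$, and $\ext(C)=0$ otherwise. \qed

\section{Proofs from Section~\ref{sec:approx}}

\subsection{Proof of Lemma~\ref{lem:frame}}
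Write $M=M(B)$. Each voter contributes between $0$ and $1$ to the relaxation, so
\begin{equation}\label{eq:lip}
M(B^{-v})\le M\le M(B^{-v})+1 .
\end{equation}
Let $x$ attain $M$ and make $p$ independent draws with probabilities $x_w/p$. Voter $u$ is represented with probability at least $1-e^{-x(B_u)}\ge(1-1/e)\min\{1,x(B_u)\}$. Hence $(1-1/e)M\le\OPT+p$, and so $M\le2(K+1)p$.

\paragraph*{Choosing the scale}
For $j\ge1$ draw a threshold $\tau_j$ uniformly from the integers in $[2^{j-1}p,2^jp)$. For $a\ge0$ let $\kappa(a)=2^j$, where $j$ is the least index with $a<\tau_j$. Only $O(\log n)$ thresholds are needed, since $M\le n$. The function $\kappa(\cdot)$ is nondecreasing, and
\[
a/p<\kappa(a)\le\max\{2,4a/p\}.
\]
In particular $\kappa(M)\le8K+8$. Call $v$ \emph{blocked} if $\kappa(M(B^{-v}))\ne\kappa(M(B^{-v})+1)$. Run $\mathcal R_{\kappa(M)}$ and remove the blocked candidates from its output.

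Fix the thresholds and all ballots except $B_v$. Whether $v$ is blocked does not depend on $B_v$. If she is blocked, she is never elected. If she is not, then by~\eqref{eq:lip} the same rule $\mathcal R_\kappa$ is run, within its domain, whatever ballot she casts. The resulting partial rule is therefore impartial, and it is universally impartial if every $\mathcal R_\kappa$ is.

A candidate can be blocked only if a threshold lies in $(M-1,M+1]$. This interval contains two integers, and a positive integer $a$ is a threshold with probability at most $2/a$. For $M\ge2$, the probability that someone is blocked is thus at most $4/(M-1)\le8/M$. Since $\OPT\le M$, the removals cost at most $8$ in expectation. For $M<2$ they cost at most $\OPT<2$. The partial rule hence achieves $\alpha\OPT-p\,g(8K+8)-8$.

\paragraph*{Filling the seats}
Fix a set $T$ of $p$ candidates in advance. Replace their ballots by empty ones, run the partial rule above, and fill the empty seats with unelected members of $T$ in a fixed order. Ballots from $T$ have no effect at all, and the filling does not affect candidates outside $T$. Both forms of impartiality are therefore preserved.

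Emptying the ballots lowers $\OPT$ by at most $p$ and does not raise it. A voter counted in the modified profile lies outside $T$, so she is still externally represented after the filling. The expected value is at least $\alpha\OPT-p\,g(8K+8)-8-p$, which proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:short}}
\paragraph*{Impartiality and size}
Fix all $R_i$ and $\xi_i$. The decision on $v$ uses only $B^{+v}$, which does not depend on $B_v$. This gives universal impartiality.

The \emph{leader} of a profile $B'$ is the least index minimizing $\xi_i\exp(-\val_i(B')/q)$. For all $j$ and $v$,
\begin{equation}\label{eq:val}
\val_j(B)\le\val_j(B^{+v})\le\val_j(B)+1 .
\end{equation}
Moreover, if $v\in R_i$, then $\val_i$ and $C_i$ are the same in $B$ and $B^{+v}$. Suppose that $v$ is elected, and let $i$ be the leader of $B^{+v}$. Then $v\in R_i$. Passing from $B^{+v}$ to $B$ preserves $\val_i$ and does not increase any other value, so $i$ is also the leader of $B$, and $v\in C_i(B)$. All elected candidates thus belong to one set $C_i(B)$, which has size at most $p$.

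\paragraph*{Value for fixed shortlists}
Condition on $R_1,\dots,R_N$. Write $\val_i=\val_i(B)$, $w_i=e^{\val_i/q}$, $W=\sum_iw_i$ and $\pi_i=w_i/W$. Let $A_i$ be the event that
\[
\xi_i/w_i<\xi_j/(e^{1/q}w_j)\quad\text{for all }j\ne i .
\]
These events are disjoint. On $A_i$, inequality~\eqref{eq:val} shows that $i$ is the leader of $B$ and of $B^{+v}$ for every $v\in R_i$. The output is then exactly $C_i(B)$, and $\ext(C_i(B))\ge\val_i$.

The variables compared in $A_i$ are independent exponentials with rates $w_i$ and $e^{1/q}w_j$. Hence
\[
\Pr[A_i]=\frac{w_i}{w_i+e^{1/q}\sum_{j\ne i}w_j}\ge e^{-1/q}\pi_i\ge(1-1/q)\pi_i .
\]
The entropy of $\pi$ is at most $\ln N$, so
\[
\sum_i\pi_i\val_i=q\ln W+q\sum_i\pi_i\ln\pi_i\ge\max_i\val_i-q\ln N .
\]
The conditional expectation of $\ext(C)$ is therefore at least $(1-1/q)\max_i\val_i-q\ln N$.

\paragraph*{The best shortlist}
Let $O$ attain $\OPT$. Each $R_i$ contains $O$ with probability at least $q^{-p}$. So some $R_i$ does with probability at least $1-e^{-q}\ge1-1/q$. Condition on $i$ being the first such index. A voter externally represented by $O$ lies outside $O$, so she still lies outside $R_i$ with probability at least $1-1/q$. It follows that $\E[\max_i\val_i]\ge(1-1/q)^2\OPT$. The lemma follows from $(1-1/q)^3\ge1-3/q$ and $\ln N=(p+1)\ln q$. \qed

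\subsection{Proof of Lemma~\ref{lem:value}}
We first record some facts that the next two proofs also use. Since $1/e\le e^{\theta-1}\le1$ on $[0,1]$, direct integration gives, for $s\ge0$,
\begin{equation}\label{eq:omega}
\frac{1-e^{-s}}{e}\le s\,\omega(s)\le1-e^{-s},\qquad (1-s)\,\omega(s)=e^{-s}-\frac1e .
\end{equation}
The function $\omega$ is positive and decreasing, and $|\omega'|\le\omega$. Thus $|s-s'|\ge|\ln\omega(s)-\ln\omega(s')|$. For $a,b>0$, the Cauchy--Schwarz inequality applied to $\int_b^a z^{-1/2}dz$ gives $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$. Consequently
\begin{equation}\label{eq:hell}
\big(\omega(s)-\omega(s')\big)(s'-s)\ge4\Big(\sqrt{\omega(s)}-\sqrt{\omega(s')}\Big)^2 .
\end{equation}

For $x=x^B$ put
\[
s_u=x(B_u),\qquad h_w=\sum_{u:\,w\in B_u}\omega(s_u),\qquad\lambda=\beta(|x|-p)^+ .
\]
The partial derivative of $\Psi_B$ in coordinate $w$ is $h_w-\lambda-\eta^{-1}\ln(1+x_w/\delta)$. Optimality over the cube therefore says that
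\begin{equation}\label{eq:kkt}
x_w=\varphi(h_w-\lambda),\qquad\text{where }\varphi(a)=\min\{1,\delta(e^{\eta a}-1)^+\}.
\end{equation}
The function $\varphi$ is nondecreasing. It is positive exactly when $a>0$, and less than $1$ exactly when $a<L$. Also $\ln(\varphi(a)+\delta)$ is $\eta$-Lipschitz in $a$.

\paragraph*{Size}
Scaling $x$ by $p/\max\{p,|x|\}$ gives a feasible point of the relaxation. As $M(B)\le\kappa p$, this yields
\begin{equation}\label{eq:mass}
\sum_u\min\{1,s_u\}\le\kappa\max\{p,|x|\}.
\end{equation}
By~\eqref{eq:kkt}, $h_w>\lambda$ whenever $x_w>0$. With~\eqref{eq:omega} we obtain
\[
\lambda|x|\le\sum_wx_wh_w=\sum_us_u\,\omega(s_u)\le\sum_u\min\{1,s_u\}.
\]
If $\lambda>0$ then $|x|>p$, and~\eqref{eq:mass} gives $\lambda\le\kappa$. So in all cases $\lambda\le\kappa$ and $|x|\le p+\kappa/\beta=(1+\varepsilon)p$. The second claim now follows from~\eqref{eq:mass}. Since $L\le\kappa$, we also get
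\begin{equation}\label{eq:score}
x_w<1\ \Longrightarrow\ h_w<\lambda+L\le2\kappa .
\end{equation}

\paragraph*{Value}
Let $O$ attain $\OPT$ and let $\mathbf 1_O$ be its indicator vector. Optimality of $x$ gives $\langle\nabla\Psi_B(x),\mathbf 1_O-x\rangle\le0$. We have $\lambda(|O|-|x|)\le0$, and each term $\eta^{-1}\ln(1+x_w/\delta)$ lies in $[0,L]$. Hence
\[
\sum_u\omega(s_u)\big(|B_u\cap O|-s_u\big)\le pL .
\]
By~\eqref{eq:omega}, the term of $u$ is at least $(1-1/e)-(1-e^{-s_u})$ if $B_u$ meets $O$, and at least $-(1-e^{-s_u})$ otherwise. Summing gives $(1-1/e)\rep(O)-F(x)\le pL$, and $\rep(O)\ge\OPT$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}
If $v$ is not a voter then $y_v=x_v$, so let $v$ be a voter. Keep the notation of the previous proof, and let $x',s'_u,h'_w,\lambda'$ be the corresponding quantities for $B^{-v}$. Thus $y_v=x'_v$. Since $M(B^{-v})\le\kappa p$, both~\eqref{eq:kkt} and~\eqref{eq:score} hold for the primed quantities as well. Put $d=x'-x$ and
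\[
\bar h_w=\sum_{u\ne v:\,w\in B_u}\omega(s_u),\qquad
D_w=(h'_w-\lambda')-(\bar h_w-\lambda),\qquad
\mathcal E=-\sum_wd_wD_w .
\]
Exchanging the order of summation gives $\mathcal E=\mathcal E_1+\mathcal E_2$, where
\[
\mathcal E_1=\sum_{u\ne v}\big(\omega(s_u)-\omega(s'_u)\big)(s'_u-s_u)\ge0,\qquad
\mathcal E_2=(\lambda'-\lambda)(|x'|-|x|)\ge\frac{(\lambda'-\lambda)^2}{\beta}.
\]
The last inequality holds because $\lambda$ is a nondecreasing $\beta$-Lipschitz function of $|x|$.

\paragraph*{Step 1: $\mathcal E\le1$}
We have $h_w=\bar h_w+\omega(s_v)\mathbf 1[w\in B_v]$. Since $\varphi$ is nondecreasing, \eqref{eq:kkt} gives, for every $w$,
\begin{equation}\label{eq:mono}
d_wD_w\ge d_w\,\omega(s_v)\,\mathbf 1[w\in B_v].
\end{equation}
Sum over $w$ and use $d_w\ge-x_w$. By~\eqref{eq:omega}, this yields $\mathcal E\le s_v\,\omega(s_v)\le1$.

\paragraph*{Step 2: $|D_w|\le\Gamma\sqrt{\mathcal E}$ whenever $d_w\ne0$}
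At least one of $x_w,x'_w$ is below $1$, so $\min\{\bar h_w,h'_w\}\le2\kappa$ by~\eqref{eq:score}. The numbers $\sqrt{\bar h_w}$ and $\sqrt{h'_w}$ are the Euclidean norms of the vectors $(\sqrt{\omega(s_u)})_u$ and $(\sqrt{\omega(s'_u)})_u$, indexed by the voters $u\ne v$ who approve of $w$. The triangle inequality and~\eqref{eq:hell} give
\[
\Big|\sqrt{h'_w}-\sqrt{\bar h_w}\Big|\le\tfrac12\sqrt{\mathcal E_1}\le\tfrac12 .
\]
Therefore
\[
|h'_w-\bar h_w|\le\tfrac12\sqrt{\mathcal E_1}\,\big(2\sqrt{2\kappa}+\tfrac12\big)\le t^6\sqrt{\mathcal E}.
\]
Also $|\lambda'-\lambda|\le\sqrt{\beta\mathcal E_2}\le t^6\sqrt{\mathcal E}$. Adding the two bounds proves the claim.

\paragraph*{Step 3: $\sqrt{\mathcal E}\le\Gamma s_v$}
By~\eqref{eq:mono}, $d_wD_w$ can be negative only if $w\in B_v$ and $d_w<0$. For such $w$ we have $|d_w|\le x_w$. Step~2 then gives
\[
\mathcal E\le\sum_{w\in B_v}x_w\,\Gamma\sqrt{\mathcal E}=\Gamma s_v\sqrt{\mathcal E},
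\]
which proves the claim. Together with Step~1, it gives $\sqrt{\mathcal E}\le\Gamma\min\{1,s_v\}$.

\paragraph*{Step 4: the coordinate of $v$}
We may assume $d_v\ne0$. Since $v\notin B_v$, we have $h_v=\bar h_v$. By the Lipschitz property of $\ln(\varphi+\delta)$ and Step~2,
\[
\Big|\ln\frac{x'_v+\delta}{x_v+\delta}\Big|\le\eta|D_v|\le\varepsilon\sqrt{\mathcal E}\le1 .
\]
As $|e^a-1|\le2|a|$ for $|a|\le1$, Steps~1 and~3 yield
\[
|d_v|\le2\varepsilon\sqrt{\mathcal E}\,(x_v+\delta)\le2\varepsilon x_v+2\varepsilon\delta\Gamma\min\{1,s_v\}.
\]
Finally, $\delta\Gamma=1/\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:loo}}
Let $x=x^B$ and $\gamma_v=(2\varepsilon/\kappa)\min\{1,x(B_v)\}$. Lemma~\ref{lem:value} gives $\sum_v\gamma_v\le4\varepsilon p$ and $F(x)\le2\kappa p$.

\paragraph*{Feasibility and impartiality}
By Lemmas~\ref{lem:value} and~\ref{lem:stable},
\[
|\tilde y|\le|y|\le(1+2\varepsilon)(1+\varepsilon)p+4\varepsilon p\le(1+8\varepsilon)p .
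\]
So the probabilities in each draw add up to at most $1$. Candidate $v$ is elected with probability $1-\big(1-\tilde y_v/((1+8\varepsilon)p)\big)^p$, which depends only on $B^{-v}$.

\paragraph*{Value}
Let
\[
c_w=\sum_{u:\,w\in B_u}\frac{1-e^{-s_u}}{s_u},
\]
where the fraction is read as $1$ if $s_u=0$. Then $\sum_wc_wx_w=F(x)$. Also $c_w\le e\,h_w$, by~\eqref{eq:omega} and continuity at $0$.

Let $\hat y$ be the coordinatewise minimum of $x$ and $y$. The function $1-e^{-s}$ is concave and vanishes at $0$, and $\hat y(B_u)\le s_u$. Hence $F(y)\ge F(\hat y)\ge\sum_wc_w\hat y_w$. We bound each term using Lemma~\ref{lem:stable}.
\begin{enumerate}
\item If $x_w=1$, then $\hat y_w\ge1-2\varepsilon-2\varepsilon/\kappa\ge(1-3\varepsilon)x_w$.
\item If $x_w<1$, then $\hat y_w\ge(1-2\varepsilon)x_w-\gamma_w$, and $c_w\le2e\kappa$ by~\eqref{eq:score}.
\end{enumerate}
It follows that
\[
F(y)\ge(1-3\varepsilon)F(x)-2e\kappa\cdot4\varepsilon p\ge F(x)-28\varepsilon\kappa p .
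\]
Replacing $y$ by $\tilde y$ lowers each voter's term by at most $1/n$, so $F(\tilde y)\ge F(y)-1$.

The draws represent voter $u$ with probability at least $1-\exp(-\tilde y(B_u)/(1+8\varepsilon))$. Concavity and Lemma~\ref{lem:value} now give
\[
\E[\rep(C)]\ge\frac{F(\tilde y)}{1+8\varepsilon}\ge(1-8\varepsilon)(1-1/e)\OPT-pL-28\varepsilon\kappa p-1 .
\]
The stated bound follows from $\OPT\le\kappa p$ and $\ext(C)\ge\rep(C)-p$.

\paragraph*{Running time}
On the cube, the function $\Psi$ of any profile is strongly concave with modulus at least $1/(\eta(1+\delta))\ge1$. Its gradient is Lipschitz with constant at most $n^2+1/(\eta\delta)+\beta n$, which is polynomial in $n$ and $t$. Projected gradient ascent, with gradients evaluated to polynomially many bits, therefore finds the maximizer to within $n^{-2}/2$ in time polynomial in $n$ and $t$. Apply it to $B^{-v}$, subtract $n^{-2}/2$ from the coordinate of $v$, and take the positive part. This gives $\tilde y_v$. \qed

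\subsection{Proof of Proposition~\ref{prop:hard}}
Feige~\cite{Feige} proved that, for every constant $\rho$ with $1-1/e<\rho<1$, it is $\mathbf{NP}$-hard to distinguish set systems in which some $p$ sets cover all the elements from those in which any $p$ sets cover at most a $\rho$ fraction. Fix such a $\rho<\alpha$.

Make each set a non-voting candidate. Replace each element by $K_0p$ voters who approve of the sets containing it. Then $\ext=\rep$. In the first case $K\ge K_0$, so the rule represents an expected fraction of at least $\alpha$ of the voters. It therefore exceeds the fraction $\rho$ with probability at least $\alpha-\rho$. In the second case it never does. Repeating the rule a constant number of times gives $\mathbf{NP}=\mathbf{RP}$. \qed

\end{document}
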